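# Minimizing Total Movement in Mobile Facility Location with a Single Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum total movement mobile facility location problem, facilities and clients in a metric space must be moved so that every client meets a facility, and the cost is the total distance traveled. Friggstad and Salavatipour obtained a deterministic 8-approximation by rounding an LP relaxation in five phases and then derandomizing. We give a short proof of their theorem in its original setting, where a facility pays the distance it travels and every client demand is at least 1. After solving the LP, the algorithm makes two greedy passes, both known from work on $k$-median, and computes one minimum cost bipartite matching. A fractional solution with client cost $\overline{C}$ and facility cost $\overline{F}$ is rounded to a solution of cost at most $8\overline{C}+\overline{F}$. The original bound was $8\overline{C}+4\overline{F}$.

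## 1 Introduction

Imagine a health authority whose mobile clinics are parked at depots around a region. Each clinic can be driven to a new site, after which every patient travels to the nearest clinic. A long drive may be worthwhile if it shortens many patients' trips, and the authority wants the combined mileage to be as small as possible.

Formally, we are given a finite set of nodes $V$ with rational metric distances $d_{uv}$, a nonempty set of clients $C$, and a nonempty set of facilities $F$. Each client and facility starts at a node, and distances involving it are measured from that node. Client $i$ has a demand $D_i\ge 1$, given in binary, which represents the number of individuals at its node. A solution picks a destination $v_j\in V$ for each facility $j$. If $S$ is the set of destinations and $d(i,S)=\min_{v\in S}d_{iv}$, the cost of the solution is

$$\sum_{j\in F}d_{jv_j}+\sum_{i\in C}D_i\,d(i,S).$$

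Minimizing this cost is the *minimum total movement mobile facility location* problem, or TM-MFL. It is one of the movement problems posed by Demaine et al. [5]. Friggstad and Salavatipour [8] showed that it generalizes $k$-median and gave the first constant factor approximation, with ratio 8. The purpose of this paper is to prove that guarantee simply.

**Related Works:** The algorithm of [8] clusters clients, relocates fractional facilities, and reaches a half-integer solution using augmenting paths and a matching. It then repairs two kinds of bad clients and rounds at random. This gives ratio 16, and a deterministic ratio of 8 takes a modified relocation step, a finer analysis, and conditional expectations.

Several other proofs are now known. TM-MFL reduces to the matroid median problem of Krishnaswamy et al. [9] when opening costs are allowed. Swamy [12] gave an 8-approximation for that problem, which is the simplest earlier proof of ratio 8 that we know. It clusters clients, optimizes over a half-integral polytope, clusters again, and optimizes over a matroid intersection polytope. A case analysis then compares the two surrogate objectives. Krishnaswamy, Li, and Sandeep [10] reached 7.081 for matroid median by discretizing distances and rounding iteratively. Ahmadian, Friggstad, and Swamy [1] obtained ratio $3+\epsilon$ for TM-MFL through a considerably longer analysis of local search. For the related data placement problem, Etesami [7] recently obtained ratio $1+2e$ using a flow network built on many distance scales.

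The work closest to ours is that of Charikar and Li [4]. They surround well-separated clients with disjoint bundles of fractional facilities and pair these clients greedily. Dependent rounding then opens a facility in every pair of bundles. This gives ratio 9 for matroid median. Deng, Li, and Rabani [6] embedded the same structure in a flow network and obtained ratio 10 for TM-MFL with weighted facilities. Neither of these two bounds implies the theorem of [8].

**Our results:** We give a new proof of the main theorem of [8], with a smaller coefficient on the facility cost.

**Theorem 1.1** *TM-MFL, as defined above (unweighted facilities and demands $D_i\ge1$), has a deterministic polynomial time 8-approximation algorithm. More precisely, any feasible solution of the LP relaxation in Section 2.1, with client cost $\overline{C}$ and facility cost $\overline{F}$, can be rounded deterministically in polynomial time to a solution of cost at most $8\overline{C}+\overline{F}$.*

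The proof needs no half-integer solution, randomization, matroids, or iterated rounding. Its only outside tools are the polynomial time solvability of linear programs and standard facts about bipartite matchings.

**Remark:** Most ingredients come from earlier work. The clustering is due to Charikar, Guha, Tardos, and Shmoys [3]. The greedy pairing, with one facility guaranteed in each pair, is due to Charikar and Li [4]. Linear penalties for a cluster that lacks its own facility appear in [2, 9, 12]. Moving facilities onto clients at the clients' expense is the idea behind the second phase of [8].

Our contribution is to observe that these ideas together reach ratio 8 in one rounding step, and that this step is an ordinary assignment problem once each pair is given one dummy facility. We do not improve the best known ratio, and the algorithms of [1, 4, 6, 10, 12] handle more general problems than ours.

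Section 2 contains the algorithm and the complete proof. Section 3 comments on where mobility is used and on weighted facilities.

## 2 A Deterministic 8-Approximation Algorithm

### 2.1 Outline of the Algorithm

Let $y_{jv}$ indicate that facility $j$ moves to node $v$, and let $x_{ijv}$ indicate that client $i$ meets facility $j$ there. Relaxing integrality gives the following LP.

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{i\in C}D_i\sum_{j\in F}\sum_{v\in V}x_{ijv}d_{iv}+\sum_{j\in F}\sum_{v\in V}y_{jv}d_{jv} & \\[2mm]
\text{subject to} & \sum_{j,v}x_{ijv}=1 & \forall i\in C\\[1mm]
& \sum_{v}y_{jv}=1 & \forall j\in F\\[1mm]
& 0\le x_{ijv}\le y_{jv} & \forall i\in C,\ j\in F,\ v\in V
\end{array}
$$

The index $j$ in $x_{ijv}$ is only a convenience. The LP of [8] has variables $x_{iv}\le\sum_j y_{jv}$ instead. Any solution of that LP gives a solution of ours with the same costs, by setting $x_{ijv}=x_{iv}y_{jv}/\sum_{j'}y_{j'v}$ with $0/0=0$.

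Fix a feasible solution $(x,y)$ and write

$$\overline{C}_i=\sum_{j,v}x_{ijv}d_{iv},\qquad \overline{C}=\sum_i D_i\overline{C}_i,\qquad \overline{F}=\sum_{j,v}y_{jv}d_{jv}.$$

The rounding has three steps.

**Step 1: Clustering of clients.** We gather the demand at well-separated clients, called *centers*. This costs at most $4\overline{C}$.

**Step 2: Pairing of centers.** We pair the centers so that every center is close to both members of some pair.

**Step 3: Matching centers to facilities.** Each pair gets one *token*, which excuses one of its members from receiving a facility in exchange for a penalty. We match every center to a facility or a token. This costs at most $4\overline{C}+\overline{F}$.

We use the following standard fact [11, Chapters 17 and 18]. In a bipartite graph with sides $K$ and $R$, a *fractional matching covering $K$* is a nonnegative weighting of the edges with total weight exactly 1 at each vertex of $K$ and at most 1 at each vertex of $R$. Given edge costs and such a weighting, there is an integral matching covering $K$ of no greater cost. A cheapest one can be found in deterministic polynomial time.

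### 2.2 Clustering of Clients

Scan the clients in nondecreasing order of $\overline{C}_i$. If some center $c$ already chosen has $d_{ic}\le4\overline{C}_i$, set $\sigma(i)=c$. Otherwise make $i$ a center and set $\sigma(i)=i$.

Let $K$ be the set of centers, and let $W_c=\sum_{i:\sigma(i)=c}D_i$ be the demand gathered at $c\in K$. Note that $W_c\ge D_c\ge1$.

**Lemma 2.1** *The clustering satisfies:*

*(a)* $\sum_{i\in C} D_i\,d_{i\sigma(i)}\le4\overline{C}$;

*(b)* $\sum_{c\in K}W_c\overline{C}_c\le\overline{C}$;

*(c)* $d_{cc'}>4\max\{\overline{C}_c,\overline{C}_{c'}\}$ *for distinct centers $c,c'$.*

**Proof.** Every client has $d_{i\sigma(i)}\le4\overline{C}_i$ and $\overline{C}_{\sigma(i)}\le\overline{C}_i$. Multiplying by $D_i$ and summing gives (a) and (b). For (c), say $c'$ was scanned after $c$. Since $c'$ became a center, $d_{cc'}>4\overline{C}_{c'}\ge4\overline{C}_c$. □

If there is only one center $c$, we finish by moving the nearest facility to $c$ and leaving the others in place. That facility travels at most the average

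$$\sum_{j,v}x_{cjv}d_{jc}\le\sum_{j,v}x_{cjv}(d_{jv}+d_{cv})\le\overline{F}+\overline{C}_c\le\overline{F}+\overline{C},$$

and the clients pay at most $4\overline{C}$ by (a). This is within the bound of Theorem 1.1, so assume from now on that $|K|\ge2$.

### 2.3 Pairing of Centers

While at least two centers are unpaired, pair the two closest unpaired centers, breaking ties arbitrarily. At most one center is left over.

Let $\rho_c$ be the distance from center $c$ to the nearest other center. By Lemma 2.1(c), $\rho_c>4\overline{C}_c$.

**Lemma 2.2** *For every center $c$, some pair has both of its members within distance $2\rho_c$ of $c$.*

**Proof.** Let $c'$ be a nearest other center to $c$. At least one of $c,c'$ gets paired, so let $\{a,b\}$ be the first pair formed that contains either of them, say $a\in\{c,c'\}$. Then $d_{ca}\le\rho_c$. Both $c$ and $c'$ were available when this pair was chosen, so $d_{ab}\le d_{cc'}=\rho_c$. Hence $d_{cb}\le2\rho_c$. □

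### 2.4 Matching Centers to Facilities

Create one token for each pair, shared by its two members, and one token for the leftover center if there is one. Build a bipartite graph $H$ with the centers on one side and the facilities and tokens on the other. Each center $c$ has

- an edge of cost $d_{jc}$ to every facility $j$, and
- an edge of cost $2\rho_cW_c$ to its token.

Compute a minimum cost matching $M$ of $H$ covering $K$. Move each matched facility to the center it is matched with, and leave the other facilities in place. This completes the algorithm.

The first lemma below shows that the cost of $M$ accounts for the resulting solution. The second shows that $M$ exists and is cheap.

**Lemma 2.3** *The solution obtained from a matching $M$ covering $K$ costs at most $\mathrm{cost}(M)+4\overline{C}$.*

**Proof.** Let $S$ be the set of facility destinations. The facility edges of $M$ pay exactly for the movement of the facilities, and a center $c$ matched to a facility has $d(c,S)=0$.

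A pair has only one token, so at least one of its members receives a facility. By Lemma 2.2, every center $c$ therefore has $d(c,S)\le2\rho_c$. It follows that the token edges of $M$ cost at least $\sum_c W_c\,d(c,S)$. Finally, the triangle inequality and Lemma 2.1(a) bound the client cost:

$$\sum_iD_i\,d(i,S)\le\sum_iD_i\,d_{i\sigma(i)}+\sum_{c}W_c\,d(c,S)\le4\overline{C}+\sum_cW_c\,d(c,S).\qquad\square$$

**Lemma 2.4** *$H$ has a matching covering $K$ of cost at most $4\overline{C}+\overline{F}$.*

**Proof.** It suffices to give a fractional matching covering $K$ within this cost. For each center $c$, let $B_c=\{v\in V:d_{cv}<\rho_c/2\}$. These balls are disjoint, since a node in both $B_c$ and $B_{c'}$ would give $d_{cc'}<(\rho_c+\rho_{c'})/2\le d_{cc'}$.

For every center $c$, facility $j$, and node $v$, add weight $x_{cjv}$

- to the edge from $c$ to $j$, if $v\in B_c$;
- to the edge from $c$ to its token, if $v\notin B_c$.

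*Feasibility.* Each center has total weight $\sum_{j,v}x_{cjv}=1$. Because the balls are disjoint, facility $j$ has total weight

$$\sum_c\sum_{v\in B_c}x_{cjv}\le\sum_vy_{jv}=1.$$

If $t_c$ is the weight on the token edge of $c$, then $t_c\,\rho_c/2\le\overline{C}_c<\rho_c/4$, so $t_c<1/2$. A token has at most two neighbors, so its total weight is less than 1.

*Cost.* Consider the edge that receives the weight $x_{cjv}$. If $v\notin B_c$, its cost is $2\rho_cW_c\le4W_cd_{cv}$. If $v\in B_c$, then since $W_c\ge 1$ its cost is

$$d_{jc}\le d_{jv}+d_{cv}\le d_{jv}+4W_cd_{cv}.\tag{1}$$

The fractional matching therefore costs at most

$$\sum_c\sum_{v\in B_c}\sum_jx_{cjv}d_{jv}+4\sum_cW_c\overline{C}_c.$$

The first term is at most $\overline{F}$, because $x_{cjv}\le y_{jv}$ and the balls are disjoint. The second is at most $4\overline{C}$ by Lemma 2.1(b). □

### 2.5 Putting it all Together

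**Proof of Theorem 1.1.** The case of one center was settled in Section 2.2. Otherwise, Lemmas 2.3 and 2.4 show that the algorithm returns a solution of cost at most $8\overline{C}+\overline{F}$. The two greedy passes and the matching computation are deterministic and take time polynomial in the binary encoding of the instance and of $(x,y)$.

The LP has polynomial size, so an optimal $(x,y)$ can be found in deterministic polynomial time. For this choice $\overline{C}+\overline{F}$ is at most the optimum cost $OPT$ of the instance, and so $8\overline{C}+\overline{F}\le8\cdot OPT$. □

## 3 Concluding Remarks

Mobility is what allows the pairing to give ratio 8. If a facility matched to a center were left somewhere in that center's ball, the distance $2\rho_c$ in Lemma 2.3 would become $\frac52\rho_c$, and the same calculation would give ratio 9. Moving the facility onto the center removes this loss. By (1), the extra movement fits within the rate $4W_cd_{cv}$ that we already charge for nodes outside the ball.

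Inequality (1) also has room to spare. Suppose facility $j$ pays $w_j$ per unit of distance, where $0\le w_j\le4\min_iD_i$. Multiply the movement costs of $j$ by $w_j$ in the LP, in $H$, and when choosing the facility in the one-center case. Since $w_jd_{jc}\le w_jd_{jv}+4W_cd_{cv}$, the bound $8\overline{C}+\overline{F}$ still holds. Our argument does not give ratio 8 for arbitrary facility weights. That case lies outside the theorem of [8] and is covered by [1, 12].
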